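# Sliding-Mode Techniques for Online Search and Pricing Against Smoothly Moving Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Posted pricing and contextual search are basic models of learning from one bit of feedback per round. When the target drifts, existing guarantees depend only on its speed. They give revenue regret of order $\sqrt T$ for a value that changes by a constant over $T$ rounds, however smooth the change. We determine the minimax rates when the $k$-th differences of the target are bounded by $\varepsilon$, for every $k\ge2$. Our main algorithm is a super-twisting observer that sees only the sign of its error and replaces the unobserved magnitude by a self-tuned radius. With isotropic sub-Gaussian contexts in $\mathbb R^d$, it needs $O(kd)$ memory and time per round. It attains the optimal absolute error $\Theta(d^k\varepsilon)$ and the optimal revenue loss $\tilde\Theta((d^k\varepsilon)^{1/(k+1)})$ per round. A smooth value can therefore be priced with regret $\tilde O(T^{1/(k+1)})$, and a second algorithm extends this exponent to adversarial contexts. When the amount of drift is unknown, we characterize the attainable regret in fixed dimension up to logarithms. Adaptation is free down to regret $\sqrt T$ and has a polynomial cost below it.

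## 1 Introduction

A seller who posts a price learns only whether the buyer accepted it. If the buyer's value is a fixed linear function of an observed context, this is enough to learn the value almost for free [1–3]. If the value drifts, the seller must keep testing it, and each test risks a lost sale.

Paes Leme, Sivan, Teng and Worah [4] solved the non-contextual problem for values that move by at most $\varepsilon$ per round. The optimal absolute error per round is $\Theta(\varepsilon)$, and the optimal revenue loss is $\tilde\Theta(\sqrt\varepsilon)$. Feng and Rezaeimoghadam [5] obtained the corresponding square-root regret with contexts.

The motivation in [4] is a bidder whose bids vary smoothly with its remaining budget. The hard instances in [4], however, have corners at which the value reverses direction without warning. This leaves two questions. Does smoothness break the square-root barrier, and by how much? Can a seller exploit it without knowing how much drift to expect? We have not seen these questions posed formally for pricing, although the first has been studied for bandits [10].

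We answer both using an idea of Elkins and Fahimi [6]. They adapt the linear last layer of a network with the super-twisting algorithm, a sign-driven law whose integral state learns the velocity of the target. The law needs only a bound on the target's second derivative. A linear valuation is such a last layer, and a sale is the sign of its error. The difficulty is that the super-twisting law also uses the size of the error, which a seller never sees. We estimate that size from the same bits and control the estimate and the error with one homogeneous Lyapunov function.

## 2 Motivating Example

Consider the value
$$v_t=\tfrac12+\tfrac14\sin(2\pi t/T).$$
Its speed is of order $1/T$, so the guarantees of [4, 5] give regret $\tilde O(\sqrt T)$.

Its second differences are only of order $T^{-2}$. Suppose a seller could read the value exactly once every $n$ rounds, at the cost of one sale. Linear extrapolation would then be accurate to about $n^2/T^2$, and the regret would be about $T/n+n^2/T$. At $n=T^{2/3}$ this is $T^{1/3}$.

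There are two obstacles. A test returns one bit, and the value moves before the next bit arrives. In addition, a seller who tests this rarely can miss a smooth rise in value that lasts $T^{2/3}$ rounds. We show that the first obstacle can be removed and that the second cannot.

## 3 Related Work

The closest results are [4] and [5]. For a known first-order variation $V_1$, the contextual bound of [5] is $O((d^2+d^{3/2}\sqrt{TV_1})\log^2T)$. Javanmard [9] treats first-order drift with parametric demand noise. Higher-order smoothness in time has been used in bandits [10] and in dynamic regret with curved losses [11, 12]. Those results do not cover the discontinuous pricing loss with one-bit feedback.

Several of our tools are classical. The observer follows Levant's sliding-mode differentiators [7] and uses high-gain scaling [13]. Expanding and shrinking a quantizer's range is the zooming technique of Brockett and Liberzon [14]. Dithering a relay is studied in [15], and filtering from the signs of innovations in [16]. Random checking rounds combined with doubling appear in [4]. Our rule for adversarial contexts applies the shallow pricing of [2] and the nested feasible sets of [5] to polynomial coefficients. Our adaptation lower bound follows the pattern of those for continuum-armed bandits [17].

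Our contributions are:

1) A parameter-free tracking bound from one-bit feedback, and the minimax absolute error up to a constant when the drift bound is known (Theorems 5.3 and 6.1).

2) The minimax revenue regret up to logarithms, for every order $k\ge 2$. The dependence on $d$ is tight for isotropic contexts, and the exponent is tight for adversarial ones (Theorems 5.4, 5.5 and 6.1).

3) The optimal trade-off when the drift is unknown (Theorems 5.6 and 6.2).

## 4 Background

### 4.1 Search and Pricing Basics

Fix $k\ge2$ and $T\ge\max\{3,k,d\}$. A hidden sequence $\theta_1,\dots,\theta_T\in\mathbb R^d$ is chosen in advance. In round $t$ the learner sees a context $\phi_t$ and names a price $p_t$. The value is $v_t=\langle\phi_t,\theta_t\rangle\in[0,1]$. The learner observes $\sigma_t=+1$ (a sale) if $p_t\le v_t$, and $\sigma_t=-1$ (a refusal) otherwise. The two objectives are
$$\mathrm{Loss}=\mathbb E\sum_t|v_t-p_t|,\qquad \mathrm{Reg}=\mathbb E\sum_t\big(v_t-p_t\mathbf 1\{p_t\le v_t\}\big).$$

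A named price outside $[0,1]$ has a known answer. We record that answer and post the nearest price in $[0,1]$. This increases neither objective, and every round then costs at most 1.

Write $\Delta\theta_t=\theta_{t+1}-\theta_t$ and $\delta_t=\Delta^k\theta_t$. Extend the sequence past $T$ so that $\delta_t=0$ for $t>T-k$. The sequence is *$\varepsilon$-smooth* if $\|\delta_t\|\le\varepsilon$ for all $t$, where $\varepsilon>0$. It has *variation at most $V$* if $\sum_t\|\delta_t\|\le V$. An $\varepsilon$-smooth sequence has variation at most $\varepsilon T$.

We use two context models.

**(A)** The contexts are i.i.d., $\mathbb E\phi\phi^\top=I$, and $\Pr(|\langle\phi,u\rangle|>y\|u\|)\le2e^{-y^2/K^2}$ for all $u$ and $y>0$, where $K\ge1$. Here $\|\theta_t\|^2=\mathbb Ev_t^2\le1$.

**(B)** The contexts are chosen adversarially, with $\|\phi_t\|\le1$ and $\|\theta_t\|\le1$.

The non-contextual problem, $d=1$ and $\phi_t=1$, belongs to both. Positive constants $c,C$ depend only on $k$ and $K$, and $\tilde O$ hides powers of $\ln T$.

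Under (A), put $\kappa=4K^4$. Integrating the tail bound and applying the Paley–Zygmund inequality give
$$\mathbb E\langle\phi,u\rangle^4\le\kappa\|u\|^4,\qquad \Pr\big(|\langle\phi,u\rangle|\ge\|u\|/2\big)\ge\frac1{2\kappa}.\tag{1}$$
Also put $\lambda=\min\{\sup\|\phi\|,K\sqrt{\ln 8T}\}\ge1$, so that $\Pr(|\langle\phi,u\rangle|>\lambda\|u\|)\le1/(4T)$.

**Lemma 4.1.** *Consider a window of $n\ge k$ rounds in $[1,T]$ starting at $t_0$. Let $\tau_*=n^{k-1}\sum\|\delta_t\|$, summed over the window. There is a polynomial $Q$ of degree below $k$ with*
$$\|\theta_{t_0+j}-Q(j/n)\|\le\tau_*\qquad(0\le j<n).$$
*Its coefficients, and the vectors $n^i\Delta^i\theta_{t_0}$ for $i<k$, have norm at most $C(1+\tau_*)$.*

*Proof.* Newton's formula reads
$$\theta_{t_0+j}=\sum_{i<k}\binom ji\Delta^i\theta_{t_0}+\sum_{l=0}^{j-k}\binom{j-1-l}{k-1}\delta_{t_0+l}.$$
Let $Q(j/n)$ be the first sum. The second sum has norm at most $\tau_*$, so $\|Q(j/n)\|\le1+\tau_*$. Lagrange interpolation at $k$ of these nodes, spaced at least $1/(2k)$ apart, bounds the coefficients. Finally, $n^i\Delta^i\theta_{t_0}$ is an average of $Q^{(i)}$ over a subinterval of $[0,1]$. ∎

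### 4.2 The Super-Twisting Algorithm

For a scalar target $v$ and error $e=v-z^0$, the super-twisting observer is
$$\dot z^0=z^1+k_1|e|^{1/2}\operatorname{sign}(e),\qquad \dot z^1=k_2\operatorname{sign}(e).$$
If $\ddot v$ is bounded, suitable gains drive $e$ to zero in finite time [7, 8].

Replace the unobserved $|e|$ by a radius $r$, and take $k_1=2\omega r^{1/2}$ and $k_2=\omega^2r$ for a bandwidth $\omega$. The two corrections become $2\omega r\operatorname{sign}(e)$ and $\omega^2r\operatorname{sign}(e)$. This is the case $k=2$ of the law below. Our proofs do not use the continuous-time result.

## 5 Online Price Updates Using Super-Twisting Control

Assume model (A). The observer has three parameters: a probe rate $q\in[1/T,1/2]$, a floor $\rho\in(0,1]$, and an exponent $s\in(0,1]$. It also uses constants $a,h,M,\gamma_0,\beta$, which are fixed in the proof of Lemma 5.1. Put $\gamma=\gamma_0s$ and $g=M\gamma_0/d$, and define
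$$\frac1{\omega_t}=\min\Big\{\frac d{\gamma q},\ \frac{2d}\gamma+\beta(t-1)\Big\},\qquad q_t=\frac{d\,\omega_t}\gamma.$$
Thus $q_t$ decreases from $1/2$ toward $q$, and
$$\omega_t\le q_t,\qquad 1\le\frac{\omega_t}{\omega_{t+1}}\le1+\beta\omega_t,\qquad \sum_tq_t\le qT+\frac{Cd\ln T}s.\tag{2}$$

**Algorithm 1.** Start from $z^0_1=\dots=z^{k-1}_1=0$ and $r_1=1$. In round $t$, compute $y_t=\langle\phi_t,z^0_t\rangle$ and choose one of three actions.

- *Update probe*, with probability $q_t/2$. Name $y_t+r_tU$, with $U$ uniform on $[-1,1]$, and set $u_t=2r_t\sigma_t\phi_t/q_t$.
- *Check probe*, with probability $q_t/2$. Name $y_t+hr_tS$, with $S$ uniform on $\{\pm1\}$. Raise an *alarm* if $\sigma_t=S$.
- *Free round*, otherwise. The observer ignores the feedback.

Set $u_t=0$ except on update probes, and set $z^k_t=0$. The update laws are
$$z^i_{t+1}=z^i_t+z^{i+1}_t+\binom k{i+1}\omega_t^{i+1}u_t\qquad(0\le i<k),\tag{3}$$
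$$r_t^\circ=\Big(1-\frac{a\omega_t}4\Big)(1+g)^{\mathbf 1\{\text{alarm}\}}r_t,\qquad r_{t+1}=\max\{\rho,r_t^\circ\}.\tag{4}$$

Each round takes $O(kd)$ operations. We consider two tunings.

- **Tuning I**, for known $\varepsilon$: $s=1$ and $\rho=(d/(\gamma_0q))^k\varepsilon$, provided this is at most 1.
- **Tuning II**, which needs no drift bound: $s=1/\ln T$ and $\rho=1/T$.

Let $E_t\in\mathbb R^{k\times d}$ have rows $E_t^i=\omega_t^{-i}(\Delta^i\theta_t-z^i_t)$ for $0\le i<k$. Let $J$ be the upper shift matrix, let $\ell_i=\binom k{i+1}$, and let $\mathbf e_0,\dots,\mathbf e_{k-1}$ be the standard basis. The matrix $A=J-\ell\mathbf e_0^\top$ has characteristic polynomial $(x+1)^k$. Hence there are $P\succeq I$ and $a\in(0,1]$ with $A^\top P+PA\preceq-2aP$.

Write $|E|^2=\operatorname{tr}(E^\top PE)$ and $N_t=|E_t|$. With $\mu=\mu_0s$ for a constant $\mu_0\le1$, define
$$W_t=\frac{(N_t^2+\mu r_t^2)^{(1+s)/2}}{r_t^s},\qquad G_t=\rho+\frac{(\omega_t^{-k}\|\delta_t\|)^{1+s}}{\rho^s}.$$
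The function $W_t$ is homogeneous of degree one in $(E_t,r_t)$. It penalizes a radius that is too small as well as one that is too large. Since $\mu^{s/2}\ge c$,
$$N_t\le CW_t,\qquad r_t\le CW_t/\sqrt s,\qquad \omega_t^{-k}\|\delta_t\|\le G_t.\tag{5}$$

**Lemma 5.1.** *The constants can be chosen so that, conditionally on the past,*
$$\mathbb E\,W_{t+1}\le(1-a\omega_t/32)W_t+C\omega_tG_t.$$

*Proof.* Drop the index $t$, and let $e=v-y=\langle\phi,E^0\rangle$. By (3),
$$E_{t+1}=D\big(E^\circ+\omega^{1-k}\mathbf e_{k-1}\delta^\top\big),\qquad E^\circ=(I+\omega J)E-\omega\ell u^\top,\tag{6}$$
where $D=\operatorname{diag}((\omega_t/\omega_{t+1})^i)$. We first study the pair $(E^\circ,r^\circ)$.

*Step 1: the error.* Let $[e]_r$ denote $e$ clipped to $[-r,r]$. On an update probe, the mean of $r\sigma$ over $U$ is $[e]_r$. Therefore
$$\mathbb Eu=E^0-b,\qquad b=\mathbb E\,\phi(e-[e]_r),\qquad \mathbb E\|u\|^2=\frac{2r^2d}{q_t}=\frac{2\gamma r^2}\omega.$$
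We have $|e-[e]_r|\le\min\{|e|,e^2/r\}$. Cauchy–Schwarz and (1) then give
$$\|b\|\le\min\{\|E^0\|,\ \sqrt\kappa\,\|E^0\|^2/r\}.$$
The mean of $E^\circ$ is $(I+\omega A)E+\omega\ell b^\top$. So for some $C_1\ge1$ depending only on $k$,
$$\mathbb E|E^\circ|^2\le(1-2a\omega+C_1\omega^2)N^2+C_1\omega N\|b\|+C_1\gamma\omega r^2.$$

Set $h=a/(4C_1\sqrt\kappa)$, and call the state *saturated* if $\|E^0\|>2hr$. In an unsaturated state, $C_1\|b\|\le aN/2$. In every state, $\|b\|\le N$. Take $\gamma_0$ small enough that $C_1\omega\le a/2$. Then
$$\mathbb E|E^\circ|^2\le\big(1-a\omega+C_1\omega\mathbf 1\{\text{saturated}\}\big)N^2+C_1\gamma\omega r^2.\tag{7}$$

*Step 2: the radius.* An alarm has probability $q_t\pi/4$, where $\pi=\Pr(e\ge hr)+\Pr(e<-hr)$. Chebyshev's inequality gives $\pi\le N^2/(hr)^2$. In a saturated state, (1) gives $\pi\ge1/(2\kappa)$. Note also that $gq_t=M\omega/s$.

Set $M=64\kappa C_1$ and $\alpha=2s/(1+s)\in[s,1]$. For small $\gamma_0$ we have $g\le1$, and hence $1-(1+g)^{-\alpha}\ge\alpha g/4$. On an alarm $u=0$, so $|E^\circ|^2\ge N^2/2$, again for small $\gamma_0$. It follows that
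$$\mathbb E\big[|E^\circ|^2(1+g)^{-\alpha\mathbf 1\{\text{alarm}\}}\big]\le\mathbb E|E^\circ|^2-\frac{M\omega\pi}{32}N^2.$$
In a saturated state the subtracted term is at least $C_1\omega N^2$, which cancels the indicator term in (7). Using $(1-a\omega/4)^{-\alpha}\le1+a\omega/2$, we get
$$\mathbb E\big[|E^\circ|^2(r^\circ)^{-\alpha}\big]\le(1-a\omega/2)N^2r^{-\alpha}+2C_1\gamma\omega r^{2-\alpha}.\tag{8}$$
Next, $(1+g)^{2-\alpha}\le1+3g$ and the upper bound on $\pi$ give
$$\mu\,\mathbb E(r^\circ)^{2-\alpha}\le(1-a\omega/4)\mu r^{2-\alpha}+\frac{M\mu_0}{h^2}\,\omega N^2r^{-\alpha}.\tag{9}$$

Choose $\mu_0=ah^2/(4M)$ and $\gamma_0\le\min\{a\mu_0/(16C_1),1/k\}$. Adding (8) and (9) shows that $(N^2+\mu r^2)r^{-\alpha}$ contracts in expectation by the factor $1-a\omega/8$. The function $W$ is this quantity raised to the power $(1+s)/2\in[1/2,1]$. Writing $W^\circ$ for its value at $(E^\circ,r^\circ)$, Jensen's inequality gives
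$$\mathbb EW^\circ\le(1-a\omega/16)W.$$

*Step 3: drift, floor and rescaling.* Let $\psi=(N^2+\mu r^2)^{1/2}$. Since $r\ge\rho$, we have $r_{t+1}\le r^\circ+\omega\rho$. By (2) and (6),
$$\psi_{t+1}\le(1+C\beta\omega)(\psi^\circ+x),\qquad x=C\omega(\rho+\omega^{-k}\|\delta\|).$$
For $\zeta=a\omega/64$, convexity gives
$$(\psi^\circ+x)^{1+s}\le(1+\zeta)^s(\psi^\circ)^{1+s}+(1+1/\zeta)^sx^{1+s}.$$
Divide by $r_{t+1}^s$, using $r_{t+1}\ge r^\circ$ in the first term and $r_{t+1}\ge\rho$ in the second. This yields
$$W_{t+1}\le(1+C\beta\omega)^2\big((1+\zeta)W^\circ+C\omega G\big).$$
Take expectations and choose $\beta\le a/64$ small enough. ∎

Let $n_1=\lceil1/\omega_1\rceil$, so that $k\le n_1\le Cd/s$. A run shorter than $n_1$ rounds costs at most $n_1$, and every loss and regret bound below is then trivial. We therefore assume that the run is longer.

**Lemma 5.2.** *We have $\sum_t(\mathbb EW_t+G_t)\le CB$, where*
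$$B=d+T(d/q)^k\varepsilon\ \text{ under Tuning I},\qquad B=d\ln T+(d\ln T/q)^kV\ \text{ under Tuning II}.$$

*Proof.* Divide Lemma 5.1 by $\omega_{t+1}$ and use (2):
$$\frac{\mathbb EW_{t+1}}{\omega_{t+1}}\le\frac{\mathbb EW_t}{\omega_t}-\frac a{64}\mathbb EW_t+CG_t.$$
Summing gives $\sum_t\mathbb EW_t\le C(W_1/\omega_1+\sum_tG_t)$. Lemma 4.1 gives $N_1\le C(1+n_1^{k-1}\sum_{t\le n_1}\|\delta_t\|)$.

Under Tuning I, $G_t\le2\rho$ and $W_1\le C$.

Under Tuning II, $\|\delta_t\|\le2^k$ and $1/\omega_t\le CT^3$. Hence $N_1$ and $\omega_t^{-k}\|\delta_t\|/\rho$ are at most $CT^C$, and their $s$-th powers are at most $C$. Thus $G_t\le1/T+C\omega_t^{-k}\|\delta_t\|$ and $W_1\le C(1+n_1^{k-1}V)$. Substituting proves both bounds. ∎

### 5.1 Case I: Search Loss

**Theorem 5.3.** *Assume (A). Run Algorithm 1 with $q=1/2$, and name $y_t$ on free rounds. Under Tuning I, every $\varepsilon$-smooth target satisfies*
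$$\mathbb E|v_t-p_t|\le C\big(d^k\varepsilon+e^{-ct/d}\big)\quad\text{for all }t.$$
*Under Tuning II, for all $V$ simultaneously,*
$$\mathrm{Loss}\le C\sqrt{\ln T}\,\big(d\ln T+(d\ln T)^kV\big).$$

*Proof.* By isotropy and (5), $\mathbb E|v_t-p_t|\le\mathbb E(N_t+r_t)\le C\,\mathbb EW_t/\sqrt s$. The second claim now follows from Lemma 5.2. For the first, $\omega_t=\gamma_0/(2d)$ is constant, so we iterate Lemma 5.1 with $G_t\le2\rho$ and $W_1\le C$. If Tuning I would give $\rho>1$, then $d^k\varepsilon\ge c$ and any rule satisfies the claim. ∎

### 5.2 Case II: Pricing with Known Drift

A *pricing rule* at rate $q$ designates each round as a probe or a free round. On a free round it offers a price $\bar p_t\in[0,1]$, whose *slack* is $(v_t-\bar p_t)^+$. Let $X$ be the expected number of probes and refused offers, and let $Y$ be the expected total slack. Then $\mathrm{Reg}\le X+Y$.

Case III will cancel some offers using independent coins. The rule receives no feedback from a cancelled offer, but its slack still counts in $Y$. We say that a rule *has constants* $(A_0,A_1,A_2)$, with $A_1\ge1$, if
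$$X\le A_0+A_1qT,\qquad Y\le A_0+A_1qT+A_2q^{-k}V\tag{10}$$
for every $q\in[1/T,1/2]$, every starting round, and all such cancellations. Define
$$q_*=\max\Big\{\frac1T,\ \frac{A_0}{A_1T},\ \Big(\frac{A_2V}{A_1T}\Big)^{\frac1{k+1}}\Big\},\qquad R_*(V)=A_1q_*T.$$
If $q_*\le1/2$, running the rule at rate $q_*$ gives $\mathrm{Reg}\le5R_*(V)$. Otherwise $\mathrm{Reg}\le T\le2R_*(V)$.

**Case II.a: isotropic contexts.** Add a margin $m_t$ to Algorithm 1, with $m_1=1$. Let $\bar y_t$ be $y_t$ clipped to $[0,1]$. On a free round, offer $\bar p_t=(\bar y_t-m_t)^+$. After every round, set
$$m_{t+1}=(1-q_t)\,2^{\mathbf 1\{\text{an offer was refused}\}}\,m_t.\tag{11}$$

**Theorem 5.4.** *Assume (A). Under Tuning II this rule has constants $(Cd\ln^2T,\ C,\ C\lambda(d\ln T)^k)$. For known $V$ it therefore attains*
$$\mathrm{Reg}=\tilde O\big(d+(dT)^{k/(k+1)}V^{1/(k+1)}\big).$$
*Under Tuning I, with $q=(\lambda d^k\varepsilon)^{1/(k+1)}$ clipped to $[1/T,1/2]$, it attains*
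$$\mathrm{Reg}\le C\big(T(\lambda d^k\varepsilon)^{1/(k+1)}+d\ln T\big).$$

*Proof.* A refused offer requires $m_t<1$, so $m_t\le2$ throughout. Taking logarithms in (11) shows that at most $1+2\sum_tq_t$ offers are refused. By (2),
$$X\le C\big(qT+d\ln T/s\big).$$

The slack is at most $|e_t|+m_t$, where $e_t=v_t-y_t$. To bound the margins, let $Z_t=(m_t-2\lambda N_t)^+$. We claim that, conditionally on the past,
$$\mathbb E(m_{t+1}-2\lambda N_t)^+\le Z_t-\tfrac34q_tm_t+2\lambda q_tN_t.\tag{12}$$
If $m_t\le\lambda N_t$, the left side is zero and the right side is nonnegative. Otherwise a refusal requires $|e_t|>\lambda N_t$, which has probability at most $1/(4T)\le q_t/4$. The left side is then at most $(1-q_t)Z_t+q_tm_t/4$, and (12) follows from $Z_t\ge m_t-2\lambda N_t$.

Next, $(N_t-N_{t+1})^+\le N_t$ on an update probe. On any other round, (6) bounds it by $C\omega_t(N_t+\omega_t^{-k}\|\delta_t\|)$. By (2) and (5), its conditional mean is at most $Cq_t(W_t+G_t)$. Combining this with (12),
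$$\mathbb EZ_{t+1}\le Z_t-\tfrac34q_tm_t+C\lambda q_t(W_t+G_t).$$
Divide by $q_{t+1}$, and use (2), $Z_t\le m_t$ and $\beta\le1/4$:
$$\frac{\mathbb EZ_{t+1}}{q_{t+1}}\le\frac{Z_t}{q_t}-\frac{m_t}2+C\lambda(W_t+G_t).$$
Summing and applying Lemma 5.2 gives $Y\le C\lambda B$.

Both claims now follow from $\lambda\le C\sqrt{\ln T}$. In the last one, if $\rho>1$ or $q$ is clipped from above, the bound already exceeds $T$ for a suitable $C$. ∎

**Case II.b: adversarial contexts.** Here we keep feasible sets of polynomials instead of one estimate, and we make no claim about running time.

Split time into blocks of length $n=\max\{k,\lceil1/q\rceil\}$. Use each full block as a window in Lemma 4.1. For a final partial block, use the last $n$ rounds. At position $j$ of the window, lift the context to
$$x_t=\big((j/n)^i\phi_t\big)_{i<k}\in\mathbb R^{kd}.$$
Then $\|x_t\|\le\sqrt k$, and the coefficient vector $\Theta_*$ of $Q$ satisfies $|v_t-\langle x_t,\Theta_*\rangle|\le\tau_*$. Choose $C_2$ so that $\|\Theta_*\|\le C_2-2$ whenever $\tau_*\le1$.

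Consider the tolerances $\tau=1/n,2/n,4/n,\dots$, up to the first that is at least 2. Define the nested convex sets
$$\mathcal K_\tau=\big\{\Theta:\ \|\Theta\|\le C_2,\ \ \sigma_l(\langle x_l,\Theta\rangle-p_l)\ge-\tau\text{ for all feedback received in this block}\big\}.$$
Call $\tau$ *alive* if $\mathcal K_\tau$ has at least the volume of a ball of radius $\tau/(2\sqrt k)$.

If, for some alive $\tau$, the range of $\langle x_t,\cdot\rangle$ on $\mathcal K_\tau$ is longer than $4kd\tau$, probe at its median under the uniform distribution on $\mathcal K_\tau$. Otherwise let $\tau_0$ be the smallest alive tolerance, and offer $\min_{\mathcal K_{\tau_0}}\langle x_t,\cdot\rangle-2\tau_0$, clipped to $[0,1]$. If no tolerance is alive, offer 0.

**Theorem 5.5.** *Assume (B). This rule has constants $(0,\ Cd\ln^2T,\ Cd)$. For known $V$ it therefore attains*
$$\mathrm{Reg}=\tilde O\big(d+d\,T^{k/(k+1)}V^{1/(k+1)}\big).$$

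*Proof.* By the Brunn–Minkowski inequality, a one-dimensional marginal of a convex body in $\mathbb R^{kd}$ has density at most $kd$ divided by the length of its support. A probe for $\tau$ therefore retains at most $1/2+1/4$ of the volume of $\mathcal K_\tau$. Each tolerance causes at most $Cd\ln T$ probes in a block. A refused offer empties $\mathcal K_{\tau_0}$. So each block has at most $Cd\ln^2T$ probes and refused offers.

Suppose $\tau_*\le1$, and let $\tau_1\le4\tau_*+1/n$ be the smallest tolerance that is at least $2\tau_*$. The set $\mathcal K_{\tau_1}$ always contains the ball of radius $\tau_1/(2\sqrt k)$ around $\Theta_*$. Thus $\tau_1$ is alive and $\mathcal K_{\tau_0}\subseteq\mathcal K_{\tau_1}$. On a free round the slack is at most
$$\tau_*+4kd\tau_1+2\tau_1\le Cd(\tau_*+1/n).$$
This bound is trivial when $\tau_*>1$. There are at most $2qT$ blocks, each round lies in at most two windows, and $n\le k/q$. Summing gives (10). ∎

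### 5.3 Case III: Pricing with Unknown Drift

Choose $R\in[1,T/2]$, and take any rule that has constants $(A_0,A_1,A_2)$. In phase $j=0,1,\dots$, restart the rule at rate $q^{(j)}=2^jR/T$.

On each free round, with probability $q^{(j)}$, cancel the offer and *audit* it by naming $\bar p_t+U$, with $U$ uniform on $(0,1]$. The phase ends when $\lceil12A_1(q^{(j)})^2T\rceil$ audits have sold. A phase with $q^{(j)}>1/4$ never ends.

**Theorem 5.6.** *For all $V$ simultaneously, this seller satisfies*
$$\mathrm{Reg}\le C\Big(A_1R+R_*(V)+A_0\ln T+\min\Big\{\frac TR,\ A_2\Big(\frac TR\Big)^kV\Big\}\Big).$$
*For fixed $d$, in either context model, this is*
$$\tilde O\Big(R+T^{\frac k{k+1}}V^{\frac1{k+1}}+\min\Big\{\frac TR,\ \Big(\frac TR\Big)^kV\Big\}\Big).\tag{13}$$

*Proof.* Condition on the start of a phase with rate $q\le1/4$. An audit sells with probability equal to the slack. The expected number of sold audits is therefore $q$ times the expected slack of the phase.

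The stopping rule bounds that slack by $12A_1qT+1/q$, and (10) bounds it as well. The expected number of audits is at most $qT$. So the phase has expected regret at most
$$C(A_1qT+A_0)+\min\{1/q,\ A_2q^{-k}V\}.\tag{14}$$
This also holds when $q>1/4$, since then $T\le4qT$.

If $q\ge q_*$, then (10) bounds the expected slack by $3A_1qT$. By Markov's inequality, the phase ends with probability at most $1/4$. The rate only doubles between phases, so
$$\sum_jq^{(j)}\Pr(\text{phase }j\text{ starts})\le C\max\{R/T,\ q_*\}.$$
There are at most $C\ln T$ phases, and both terms of the minimum in (14) decrease geometrically in $j$. Summing (14) proves the theorem. ∎

## 6 Lower Bounds

Let $\phi=(1,\xi)$, with $\xi$ uniform on $\{\pm1\}^{d-1}$. These contexts satisfy (A) with $K=3$, and $d=1$ is the non-contextual problem. Write $\theta^{\rm c}=(1/2,0,\dots,0)$.

Let $f(x)=(4x(1-x))^{k+1}$ on $[0,1]$. Its first $k$ derivatives vanish at both endpoints. Split time into blocks of length $n$, and put $f_t=f((j-1/2)/n)$ at the $j$-th round of a block. At least a third of the rounds in a block have $f_t\ge(3/4)^{k+1}$. We call these rounds *central*.

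**Theorem 6.1.** *Let $\varepsilon\le d^{-(3k+1)/2}$ and $T\ge2(d/\varepsilon)^{1/(k+1)}$. For every randomized learner there are $\varepsilon$-smooth targets on which, respectively,*
$$\mathrm{Loss}\ge cTd^k\varepsilon,\qquad \mathrm{Reg}\ge cT\Big(\frac{d^k\varepsilon}{\Lambda^k}\Big)^{\frac1{k+1}},\quad\text{where }\Lambda=\ln\frac{ed}\varepsilon.$$
*For $d=1$, the second bound holds with $\Lambda$ replaced by 1.*

*Proof.* In each block, independently draw $w$ uniformly from $\{\pm1\}^d$ and set
$$\theta_t=\theta^{\rm c}+\eta f_tw/\sqrt d,\qquad \eta=c_0\varepsilon n^k.$$
For small $c_0$, this sequence is $\varepsilon$-smooth. Each choice of $n$ below satisfies $n\le T$ and $\eta\sqrt d\le1/4$, so $v_t\in[1/4,3/4]$. In particular, the regret of a round is at least $|v_t-p_t|/4$. It suffices to bound the average over the draws of $w$.

*One round.* Let $H$ consist of the learner's random seed, the earlier blocks' vectors, and the history before a central round $t$. Suppose the mutual information satisfies $I(w;H)\le d/4$ nats. Independence of the coordinates and Pinsker's inequality give
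$$\mathbb E\|\mathbb E[w\mid H]\|^2\le2I(w;H)\le d/2.$$
Let $w'$ be a conditionally independent copy of $w$ given $H$. Then $\mathbb E\|w-w'\|^2\ge d$, and $\|w-w'\|\le2\sqrt d$ implies $\mathbb E\|w-w'\|\ge\sqrt d/2$. The price depends only on $H$ and the fresh context. The triangle inequality and (1) give
$$\mathbb E|v_t-p_t|\ge\frac{\eta f_t}{2\sqrt d}\,\mathbb E|\langle\phi_t,w-w'\rangle|\ge c\eta.\tag{15}$$
Moreover, $I(w;H)$ is at most the entropy of the feedback received so far in the block.

*Search.* Take $n=\lceil d/4\rceil$. Fewer than $d/4$ bits of the block precede any round, so (15) applies to every central round. This gives $\mathrm{Loss}\ge cT\eta\ge cTd^k\varepsilon$.

*Pricing.* Take $n=\lceil(d/(\varepsilon\Lambda))^{1/(k+1)}\rceil$. The quantity being rounded is at least 1, and $\ln(en)\le2\Lambda$. Let $\nu$ be the expected number of refusals in a block.

If $\nu\ge d/(16\ln(en))$, the block has regret at least $\nu/4\ge cd/\Lambda$. Otherwise, concavity of binary entropy bounds the entropy of its feedback by $\nu\ln(en/\nu)\le d/4$. Then (15) gives block regret at least $c\eta n\ge cd/\Lambda$. Multiplying by the number of full blocks, which is at least $T/(2n)$, proves the claim.

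*Pricing with $d=1$.* Take $n=\lceil\varepsilon^{-1/(k+1)}\rceil$. Fix the seed and the earlier blocks, and consider the prices that would be posted if every price in the block were accepted. If all are at most $1/2-\eta f_t$, then $w=+1$ costs at least $c\eta n\ge c$. Otherwise $w=-1$ causes a refusal, which costs at least $1/4$. Each block therefore costs at least $c$ in expectation. ∎

**Theorem 6.2.** *Let $1\le R\le T/8$. Suppose a seller has $\mathrm{Reg}\le R$ on the constant target $\theta^{\rm c}$. Then for every $V>0$ there is a target of variation at most $V$ on which*
$$\mathrm{Reg}\ge c\min\Big\{\frac TR,\ \Big(\frac TR\Big)^kV\Big\}.$$

*Proof.* Take $n=\lfloor T/(8R)\rfloor$, which gives at least $7R$ full blocks. On the constant target, each price above $1/2$ costs $1/2$. So in some block such a price occurs with probability at most $2/7$.

In that block alone, raise the value to $1/2+\eta f_t$. The variation is at most $C\eta n^{1-k}$, so we may take $\eta=\min\{1/2,\ Vn^{k-1}/C\}$. The two targets give identical feedback until a price above $1/2$ is posted in the block. With probability at least $5/7$ this never happens, and the seller then loses at least $c\eta n$. ∎

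Now take $d=1$ and $2^{k+1}T^{-k}\le V\le T$. Theorem 6.1 with $\varepsilon=V/T$ shows that the second term of (13) is necessary. Theorem 6.2 shows that the third is necessary for any seller whose regret on the constant target is at most $R$. Hence (13) is the optimal trade-off up to logarithms.

With $R=\sqrt T$, the bound (13) is minimax optimal for every $V$ whose minimax regret is at least $\sqrt T$. If $R$ is polynomially smaller than $\sqrt T$, consider $V=(T/R)^{1-k}$. The seller loses $\Omega(T/R)$ on this class. This exceeds the minimax rate by the factor $(T/R^2)^{k/(k+1)}$, up to logarithms.

## 7 Worked Examples

These examples are consequences of the theorems; we report no simulations.

*Case I.* The sinusoid of Section 2 is $\varepsilon$-smooth with $\varepsilon=O(T^{-k})$. Theorem 5.3 tracks it with expected error $O(T^{-k})$ after $O(\ln T)$ rounds.

Some assumption on the contexts is needed for search loss linear in $\varepsilon$. In model (B), take $d=2$, $\varepsilon\le1$ and blocks of length $n=\lceil\varepsilon^{-1/k}\rceil\le T$. Set $\theta_t=(1/2,\ 1/2+c_0\varepsilon n^kf_tw)$, with a fresh random sign $w$ in each block. Show the context $(0,1)$ on one central round per block, and $(1,0)$ on all other rounds. Each block then costs a constant, so $\mathrm{Loss}\ge cT\varepsilon^{1/k}$.

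*Case II.* Let $\theta_t=\vartheta(t/T)$, where $\vartheta$ has $k$-th derivative of norm at most 1. For $T$ large relative to $d$, the minimax regret over $T^{-k}$-smooth targets in model (A) is $\tilde\Theta((d^kT)^{1/(k+1)})$. Without contexts it is $\Theta(T^{1/(k+1)})$.

*Case III.* For $k=2$ and $d=1$, the following worst-case rates hold up to logarithms.

| Seller | $V=T^{-1}$ | $V=T^{-2/3}$ |
|---|---|---|
| Knows $V$ | $T^{1/3}$ | $T^{4/9}$ |
| Theorem 5.6 with $R=T^{1/3}$ | $T^{1/3}$ | $T^{2/3}$ |
| Theorem 5.6 with $R=T^{1/2}$ | $T^{1/2}$ | $T^{1/2}$ |

By Theorem 6.2, every seller that attains $T^{1/3}$ in the first column loses order $T^{2/3}$ in the second.

## 8 Conclusion

A super-twisting observer can run on sales and refusals alone, once the size of its error is replaced by a self-tuned radius. This gives the minimax rates for search and pricing under smooth drift of every order with isotropic contexts. Smoothness lowers the revenue regret from $\sqrt T$ to $T^{1/(k+1)}$. A seller can adapt to unknown drift at no polynomial cost only down to regret $\sqrt T$.

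Our results assume noiseless feedback and a target fixed in advance, and the constants depend on $k$. We have not determined the logarithmic factors in contextual pricing. The optimal dependence on $d$ also remains open for adversarial contexts and for the adaptation trade-off.

## References

[1] R. Kleinberg and T. Leighton. The value of knowing a demand curve. FOCS, 2003.

[2] M. Cohen, I. Lobel and R. Paes Leme. Feature-based dynamic pricing. *Management Science*, 2020.

[3] A. Liu, R. Paes Leme and J. Schneider. Optimal contextual pricing and extensions. SODA, 2021.

[4] R. Paes Leme, B. Sivan, Y. Teng and P. Worah. Learning to price against a moving target. ICML, 2021. arXiv:2106.04689.

[5] Y. Feng and A. Rezaeimoghadam. Optimal contextual pricing in non-stationary environments. arXiv:2610.39803, 2026.

[6] J. G. Elkins and F. Fahimi. Control-theoretic techniques for online adaptation of deep neural networks in dynamical systems. arXiv:2402.00761, 2024.

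[7] A. Levant. Higher-order sliding modes, differentiation and output-feedback control. *International Journal of Control*, 2003.

[8] J. A. Moreno and M. Osorio. Strict Lyapunov functions for the super-twisting algorithm. *IEEE Transactions on Automatic Control*, 2012.

[9] A. Javanmard. Perishability of data: dynamic pricing under varying-coefficient models. *JMLR*, 2017.

[10] S. Jia, Q. Xie, N. Kallus and P. Frazier. Smooth non-stationary bandits. ICML, 2023.

[11] D. Baby and Y.-X. Wang. Second order path variationals in non-stationary online learning. AISTATS, 2023.

[12] Y.-H. Wang, P. Zhao and Z.-H. Zhou. On the relation between interval regret and dynamic regret. arXiv:2609.34423, 2026.

[13] H. K. Khalil and L. Praly. High-gain observers in nonlinear feedback control. *International Journal of Robust and Nonlinear Control*, 2014.

[14] R. Brockett and D. Liberzon. Quantized feedback stabilization of linear systems. *IEEE Transactions on Automatic Control*, 2000.

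[15] G. Zames and N. Shneydor. Dither in nonlinear systems. *IEEE Transactions on Automatic Control*, 1976.

[16] A. Ribeiro, G. Giannakis and S. Roumeliotis. SOI-KF: distributed Kalman filtering with low-cost communications using the sign of innovations. *IEEE Transactions on Signal Processing*, 2006.

[17] A. Locatelli and A. Carpentier. Adaptivity to smoothness in X-armed bandits. COLT, 2018.
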